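# Separating the Criteria of Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain and Stephan studied machines which receive enumerations of two disjoint sets and must find, in the limit, a program separating them. They determined all implications between five requirements on such machines: being Popperian, being conservative, being set-driven, being confident, and converging to a total program. The present work gives a short, self-contained proof of their theorem in full, with witnessing classes that consist of recursive sets. The two difficult cases are handled as follows.

(1) Set-driven machines are defeated by a learner which conjectures one function and corrects at most one of its values.

(2) Conservative machines are defeated by a learner which conjectures one function unless the data contain both $2n$ and $2n+1$ for some $n$, in which case it conjectures a finite set.

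Only elementary recursion theory is used. Recursively inseparable sets, dominating functions and the arithmetical hierarchy are not needed.

## 1 Introduction

Suppose that a machine watches two lists which enumerate disjoint sets, and from time to time proposes a program for telling the sets apart. It succeeds if it settles on a program which outputs 0 on the first set and 1 on the second. Jain and Stephan [6] introduced this variant of Gold's identification in the limit [5] under the name *sep-identification*.

They asked how the familiar constraints on learners compare in this setting. For learning languages from text, both conservativeness [1] and set-drivenness [4,12] are restrictive, and every set-driven learner can be replaced by a conservative one [8]. For separation the answer is different. The main theorem of [6], restated as Theorem 4 below, shows that these two constraints are incomparable and settles their relations to three further ones.

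Most of the work in [6] goes into the incomparability. Both directions use a family of recursively inseparable pairs, obtained by a method of Jockusch [7], and the fact that the index set of the infinite recursively enumerable sets is not $\Sigma^0_2$. One direction also needs a dominating function. The other needs a stage construction followed by five cases. A third separation is derived from a result of Kummer and Stephan [9]. We know of no later simplification.

The proof below dispenses with all of this. Against a set-driven machine, we define a function by choosing the value 0 whenever that causes a mind change, and 1 otherwise. If the machine converges on this function, it gives the same answer on two contradictory finite inputs. Against a conservative machine, we find two data-items such that neither alone causes a mind change, while the two together do. The old hypothesis must then be correct on each item, so the machine was not allowed to abandon it.

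Several ingredients are borrowed. From [6] we keep the marked columns and the non-effective choice of one counterexample for each machine. The use of contradictory finite inputs against set-driven machines is also from there, as is the idea of a signal to which a conservative machine may not react. Propositions 5 and 8 are proved essentially as in [6], by arguments going back to [5] and [10]. Proposition 9 is an effective variant of the locking sequence argument of Blum and Blum [2]. Choosing function values so as to force mind changes is classical; see [5] and, for its use against consistent learners, [13]. What is new here is the pair of constructions in Sections 3 and 4, together with the use of Proposition 9 to obtain three of the five separations.

**Notation.** We follow [11]. The symbol $\mathbb N$ stands for $\{0,1,2,\ldots\}$, $\langle\cdot,\cdot\rangle$ is a recursive pairing bijection, and $\varphi_0,\varphi_1,\ldots$ is an acceptable numbering of the partial-recursive functions. When we output "an index" of an explicitly described function, we mean the index computed from the parameters of the description by the s-m-n theorem. Equal parameters thus give equal indices. A function given by an algorithm is undefined wherever a computation or search in that algorithm does not end.

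**Definition 1** [6] The *content* of a finite or infinite sequence over $\mathbb N\cup\{\#\}$ is the set of numbers in it; the symbol $\#$ is a pause. The first $n$ entries of $\sigma$ form the sequence $\sigma[n]$. The set $\mathrm{SEQ}^2$ consists of the pairs $(\sigma,\sigma')$ of finite sequences with equal length and disjoint contents. A *doubletext* for disjoint sets $L,L'$ is a pair of infinite sequences with contents $L$ and $L'$.

**Definition 2** [6] (a) A *sep-identifier* is a total recursive map $M:\mathrm{SEQ}^2\to\mathbb N\cup\{?\}$. It *converges* to $v$ on a doubletext $(T,T')$ if $M(T[n],T'[n])=v$ for almost all $n$.

(b) A partial-recursive $\{0,1\}$-valued function *separates* $L$ and $L'$ if it is 0 on $L$ and 1 on $L'$. Given a class $\mathcal C$ of pairwise disjoint sets, $M$ is a sep-identifier *for* $\mathcal C$ if, on each doubletext for distinct $L,L'\in\mathcal C$, it converges to an index of a function separating them.

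We fix an effective enumeration $M_0,M_1,\ldots$ of all partial-recursive maps from $\mathrm{SEQ}^2$ to $\mathbb N\cup\{?\}$. Its total members are exactly the sep-identifiers.

## 2 Comparing the Five Criteria

Call an index $h$ *consistent* with $(\sigma,\sigma')$ if $\varphi_h$ is 0 on $\mathrm{content}(\sigma)$ and 1 on $\mathrm{content}(\sigma')$.

**Definition 3** [6] A sep-identifier $M$ is

(a) *Popperian* if every number it outputs is an index of a total function;

(b) *conservative* if $M(\sigma,\sigma')\in\{?,h\}$ whenever $n<|\sigma|$ and $h=M(\sigma[n],\sigma'[n])$ is an index consistent with $(\sigma,\sigma')$;

(c) *set-driven* if $M(\sigma,\sigma')$ depends only on $\mathrm{content}(\sigma)$ and $\mathrm{content}(\sigma')$;

(d) *confident* if it converges, possibly to ?, on every doubletext;

(e) a *recsep-identifier* for $\mathcal C$ if it is a sep-identifier for $\mathcal C$ and its final hypotheses on doubletexts for distinct members of $\mathcal C$ compute total functions.

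**Theorem 4** (Jain and Stephan [6, Theorem 9]) *A class with a Popperian sep-identifier has a conservative and set-driven recsep-identifier. No other implications hold between the five criteria. More precisely, for each row of the following table there is a class of pairwise disjoint recursive sets such that no sep-identifier for the class meets the criterion on the left, while a single sep-identifier for it meets all criteria in the middle.*

| Fails | Holds | Proved in |
|---|---|---|
| confident | Popperian, conservative, set-driven, recsep | Proposition 8 |
| recsep | conservative, set-driven, confident | Proposition 10(a) |
| Popperian | conservative, set-driven, confident, recsep | Proposition 10(b) |
| set-driven | conservative, confident, recsep | Theorem 11 |
| conservative | set-driven, confident, recsep | Theorem 12 |

The table excludes every implication other than the three stated ones. We prove those first.

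**Proposition 5** *A class with a Popperian sep-identifier has a Popperian, conservative and set-driven recsep-identifier.*

**Proof.** Let $M$ be the given sep-identifier. Form a recursive list consisting of an index of $\min(1,\varphi_h)$ for each number $h$ in the range of $M$, and an index of the characteristic function of each finite set. All these functions are total. Let $N$ output the first entry consistent with its input; the finite sets ensure that there is one.

Then $N$ is Popperian and set-driven. It is conservative because an inconsistent entry stays inconsistent as the data grow. For distinct $L,L'$ in the class, some entry separates them, and $N$ converges to the first such entry. ∎

For the non-implications, we reserve the column $\{\langle e,x\rangle:x\in\mathbb N\}$ for defeating $M_e$. It is convenient to treat a pair of disjoint sets as a single object.

**Definition 6** (a) A *pattern* is a partial function $p$ from $\mathbb N$ to $\{0,1\}$, identified with its graph. It is *decidable* if $p^{-1}(0)$ and $p^{-1}(1)$ are recursive. A sep-identifier *learns* $p$ if, on every doubletext for $p^{-1}(0),p^{-1}(1)$, it converges to an index of a function separating these sets. It learns $p$ *totally* if this function is always total.

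(b) A *sample* is a finite sequence of pauses and items $(x,b)$ such that the items form a pattern, called its content. We read a sample as an element of $\mathrm{SEQ}^2$, where $(x,0)$, $(x,1)$ and $\#$ stand for the pairs of entries $(x,\#)$, $(\#,x)$ and $(\#,\#)$, respectively. Infinite sequences of this kind are read as doubletexts.

(c) The *copy* of a pattern $p$ in column $e$ is the pattern
$$c_e(p)=\{(\langle e,0\rangle,0),\ (\langle e,1\rangle,1)\}\ \cup\ \{(\langle e,x+2\rangle,b):(x,b)\in p\}.$$
For a sample $\alpha$, let $M_e[\alpha]$ be the output of $M_e$ on the sample obtained from $\alpha$ by replacing each argument $x$ by $\langle e,x+2\rangle$ and then prefixing $(\langle e,0\rangle,0)\,(\langle e,1\rangle,1)$.

The following immediate observation is used three times.

> $(*)$ If a sep-identifier learns two patterns which take different values at some argument, then its final hypotheses on them are two different natural numbers.

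The next proposition allows us to work in one column at a time.

**Proposition 7** *Let $N_0,N_1,\ldots$ be a uniformly recursive sequence of sep-identifiers and let $E\subseteq\mathbb N$. For each $e\in E$, let $p_e$ be a decidable pattern learned by $N_e$. Then the sets*
$$L_{e,b}=c_e(p_e)^{-1}(b)\qquad(e\in E,\ b\in\{0,1\})$$
*form a class $\mathcal C$ of pairwise disjoint recursive sets, and $\mathcal C$ has a sep-identifier $N$ such that:*

- *$N$ has each of the properties (a)–(d) of Definition 3 which is shared by all $N_e$;*
- *if $N_e$ learns $p_e$ totally for every $e\in E$, then $N$ is a recsep-identifier for $\mathcal C$.*

**Proof.** The sets are clearly recursive and pairwise disjoint. Call the numbers $\langle e,0\rangle$ and $\langle e,1\rangle$, for $e\in\mathbb N$, *markers*. Let $N(\sigma,\sigma')={?}$ unless $\mathrm{content}(\sigma)$ contains exactly one marker $\langle d,a\rangle$ and $\mathrm{content}(\sigma')$ contains exactly one marker $\langle e,b\rangle$.

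If $d\ne e$, output an index of the characteristic function of column $e$.

If $d=e$, decode the input: replace each entry $\langle e,x+2\rangle$ by $x$ and all other entries by $\#$, and exchange the two sequences if $a=1$. Run $N_e$ on the result. If it outputs ?, do the same. If it outputs $i$, output an index $\ell(e,a,i)$ of the function
$$\langle e,0\rangle\mapsto0,\qquad\langle e,1\rangle\mapsto1,\qquad\langle e,x+2\rangle\mapsto\varphi_i(x),\qquad\text{other numbers}\mapsto0,$$
with the values 0 and 1 interchanged if $a=1$.

Sets from different columns are separated by the first rule. A doubletext for $L_{e,a},L_{e,1-a}$ decodes to one for $p_e^{-1}(0),p_e^{-1}(1)$, so these sets are separated by the second rule. Thus $N$ is a sep-identifier for $\mathcal C$. The translation $\ell$ preserves totality, which gives the claims about Popperian identifiers and recsep-identifiers. Set-drivenness is inherited because the markers and the decoded contents depend only on the contents of the input.

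Along any doubletext, the lengths at which each side has exactly one marker form an interval, possibly empty or infinite. Outside it, $N$ outputs ?. Inside it, the markers are fixed, so $N$ is constant or translates the run of one $N_e$ on one doubletext. Hence confidence is inherited. So is conservativeness, since if $\ell(e,a,i)$ is consistent with an input, then $i$ is consistent with the decoded input. ∎

Note that neither $E$ nor the choice of $p_e$ has to be effective. Furthermore, if $e\in E$ and $M_e$ does not learn $c_e(p_e)$, then $M_e$ is not a sep-identifier for $\mathcal C$. If $M_e$ does not learn $c_e(p_e)$ totally, then it is not a recsep-identifier for $\mathcal C$. So each row of the table only requires suitable learners $N_e$ and one pattern for each opponent $M_e$.

**Proposition 8** *Some class of pairwise disjoint finite sets has a Popperian, conservative and set-driven recsep-identifier, but no confident sep-identifier.*

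**Proof.** Let $N_e(\sigma,\sigma')$ be an index of the characteristic function of $\mathrm{content}(\sigma')$. This sep-identifier is Popperian and learns every finite pattern.

Suppose that $M_e$ is total and learns the copy of every finite pattern. Let $\alpha$ be any sample and $x$ an argument not occurring in it. By $(*)$, there are $b$ and $t$ with $M_e[\alpha\,(x,b)\,\#^t]\ne M_e[\alpha]$. Repeating this extension produces a doubletext on which $M_e$ does not converge. So for each confident $M_e$ there is a finite $p_e$ whose copy it does not learn. Now apply Propositions 7 and 5. ∎

Call the sets $B_n=\{2n,2n+1\}$ *blocks*. A pattern is *thin* if its domain includes no whole block, and a sample is thin if its content is. Fix a recursive list $\alpha_0,\alpha_1,\ldots$ of all thin samples such that all arguments in $\alpha_n$ are below $2n$. Repetitions are allowed, so such a list is obtained from any recursive list by inserting empty samples to delay entries.

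**Proposition 9** *Let $g$ be a partial-recursive pattern. Suppose that $M_e$ is total and learns $c_e(p)$ for every decidable thin $p\subseteq g$. Then there is an $n$ with $\mathrm{content}(\alpha_n)\subseteq g$ such that*
$$M_e[\alpha_n\,(x,g(x))\,\#^t]=M_e[\alpha_n]\qquad\text{for all }x\in B_n\cap\mathrm{domain}(g)\text{ and all }t.$$
*In particular, for each such $x$, the output $M_e[\alpha_n]$ is a final hypothesis of $M_e$ on the copy of the finite thin pattern $\mathrm{content}(\alpha_n)\cup\{(x,g(x))\}$. It is therefore an index of a function extending that copy.*

**Proof.** Suppose that there is no such $n$. Start with the empty sample and repeat the following step. Given a thin sample $\alpha$ with $\mathrm{content}(\alpha)\subseteq g$, find the least $n$ with $\alpha_n=\alpha$. By dovetailing, find $x\in B_n\cap\mathrm{domain}(g)$ and $t$ violating the displayed equation, and replace $\alpha$ by $\alpha\,(x,g(x))\,\#^t$.

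All earlier arguments are below $2n$, so the new sample is thin and $x$ is its largest argument. The procedure thus effectively lists an infinite thin pattern $p\subseteq g$ in increasing order of arguments. Hence $p$ is decidable. But $M_e$ does not converge on the resulting doubletext for $c_e(p)$, a contradiction. ∎

**Proposition 10** *There are classes of pairwise disjoint recursive sets which have*

(a) *a conservative, set-driven and confident sep-identifier, but no recsep-identifier;*

(b) *a conservative, set-driven and confident recsep-identifier, but no Popperian sep-identifier.*

**Proof.** Define a partial-recursive pattern $g_e$, uniformly in $e$, by $g_e(2n+1)=0$ and
$$g_e(2n)=\begin{cases}0&\text{if }M_e[\alpha_n]={?};\\ \max\{0,\,1-\varphi_h(\langle e,2n+2\rangle)\}&\text{if }M_e[\alpha_n]=h\in\mathbb N.\end{cases}$$
Let $N_e$ always output the same index of $g_e$. Then $N_e$ is conservative, set-driven and confident, and it learns every $p\subseteq g_e$.

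For each total $M_e$, there is a decidable $p_e\subseteq g_e$ whose copy $M_e$ does not learn totally. Otherwise, take $n$ from Proposition 9 and put $h=M_e[\alpha_n]$. The case $x=2n+1$ shows that $h$ is an index of a total function, so $g_e(2n)$ is defined. The case $x=2n$ then gives $\varphi_h(\langle e,2n+2\rangle)=g_e(2n)$, contrary to the definition of $g_e$.

For (a), apply Proposition 7 with $E=\{e:M_e\text{ is total}\}$.

For (b), apply it with $E=\{e:M_e\text{ is a Popperian sep-identifier}\}$. For these $e$ the function $g_e$ is total, so $N_e$ learns $p_e$ totally. On the other hand, $M_e$ does not learn $c_e(p_e)$ at all, since whatever a Popperian sep-identifier learns, it learns totally. ∎

## 3 Defeating Set-Driven Sep-Identifiers

A set-driven sep-identifier must answer on every input, and pauses cannot alter its answer. So it has to commit itself on a finite pattern as soon as it has seen all of it. The proof below uses this consequence of the totality required in Definition 2. Totality is also known to matter for set-driven language learners [3].

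**Theorem 11** *Some class of pairwise disjoint recursive sets has a conservative and confident recsep-identifier, but no set-driven sep-identifier.*

**Proof.** Define a partial-recursive pattern $g_e$ by recursion, uniformly in $e$. Writing $\gamma_n$ for the sample $(0,g_e(0))\cdots(n-1,g_e(n-1))$, put
$$g_e(n)=\begin{cases}0&\text{if }M_e[\gamma_n\,(n,0)]\ne M_e[\gamma_n];\\ 1&\text{if }M_e[\gamma_n\,(n,0)]=M_e[\gamma_n].\end{cases}$$
If $M_e$ is total, then so is $g_e$.

**Construction of $N_e$.** On input $(\sigma,\sigma')$, look for the least $s\le|\sigma|$ such that, for some $x\in\mathrm{content}(\sigma[s])$, the computation of $g_e(x)$ halts within $s$ steps with value 1. If there is no such $s$, output an index of $g_e$. Otherwise take the least such $x$ for this $s$, and output an index of the function which is 0 at $x$ and agrees with $g_e$ elsewhere.

The search is bounded, so $N_e$ is total for every $e$. On any doubletext it changes its hypothesis at most once, and only after the data have contradicted the first hypothesis. Hence it is confident and conservative.

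**Choice of $p_e$.** Let $M_e$ be total and set-driven. Then $N_e$ totally learns every $p\subseteq g_e$. If $M_e$ does not learn $c_e(g_e)$, take $p_e=g_e$.

Otherwise $M_e[\gamma_{n+1}]=M_e[\gamma_n]$ for some $n$. The value $g_e(n)=0$ would have caused a change of output, so $g_e(n)=1$ and
$$M_e[\gamma_n\,(n,0)]=M_e[\gamma_n]=M_e[\gamma_n\,(n,1)].$$
Being set-driven, $M_e$ keeps this common output when pauses are appended to either sample. By $(*)$, it fails to learn the copy of one of the finite patterns $q_b=\mathrm{content}(\gamma_n\,(n,b))$, $b\in\{0,1\}$. Let $p_e$ be such a pattern.

Both are learned totally by $N_e$. Indeed $q_1\subseteq g_e$, and on $q_0$ the learner eventually corrects $g_e$ at $n$, the only place where a correction is needed.

Proposition 7, with $E=\{e:M_e\text{ is total and set-driven}\}$, gives the required class. ∎

## 4 Defeating Conservative Sep-Identifiers

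Here a whole block in the data serves as a signal that the pattern is finite. We define $g_e$ so that the two items of $g_e$ in $B_n$, shown together after $\alpha_n$, force a mind change. Proposition 9 then supplies an $n$ for which the old hypothesis is already correct on both items.

**Theorem 12** *Some class of pairwise disjoint recursive sets has a set-driven and confident recsep-identifier, but no conservative sep-identifier.*

**Proof.** Define a partial-recursive pattern $g_e$, uniformly in $e$, as follows. Put $g_e(2n)=0$. To compute $g_e(2n+1)$, search for the first pair $(b,t)\in\{0,1\}\times\mathbb N$ with
$$M_e[\alpha_n\,(2n,0)\,(2n+1,b)\,\#^t]\notin\{?,\ M_e[\alpha_n]\},\tag{1}$$
and put $g_e(2n+1)=b$.

**Construction of $N_e$.** On input $(\sigma,\sigma')$, output an index of $g_e$ if $\mathrm{content}(\sigma)\cup\mathrm{content}(\sigma')$ includes no block. Otherwise take the least $n$ such that this union includes $B_n$, and output an index of the characteristic function of
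$$\mathrm{content}(\sigma')\cap\{0,1,\ldots,2n+1\}.$$

Clearly $N_e$ is total and set-driven for every $e$. It is also confident: once a block has appeared, $n$ can only decrease, and after $n$ has settled, the displayed set changes only finitely often. The definition gives two further properties.

(A) For all $n$ and $b$, $N_e$ totally learns $\mathrm{content}(\alpha_n\,(2n,0)\,(2n+1,b))$. Indeed, $B_n$ is the only block in the domain of this pattern, and $2n+1$ is its largest argument.

(B) If $g_e$ is total, then $N_e$ totally learns every thin $p\subseteq g_e$.

**Choice of $p_e$.** Let $M_e$ be total and conservative. We claim that some decidable pattern $p_e$ is learned totally by $N_e$ while $M_e$ does not learn $c_e(p_e)$. Suppose not.

For each $n$, the machine $M_e$ then learns the copies of both patterns in (A). By $(*)$, the limits of the left side of (1) as $t\to\infty$, for $b=0$ and $b=1$, are two different numbers. At least one of them differs from $M_e[\alpha_n]$. So every search succeeds, and $g_e$ is total.

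By (B), Proposition 9 now applies to $g_e$. Take the resulting $n$ and put $h=M_e[\alpha_n]$ and $b=g_e(2n+1)$. Then $h$ is a number, and $\varphi_h$ extends the copies of both
$$\mathrm{content}(\alpha_n)\cup\{(2n,0)\}\qquad\text{and}\qquad\mathrm{content}(\alpha_n)\cup\{(2n+1,b)\}.$$
Hence $\varphi_h$ extends the copy of their union. Since $M_e$ is conservative,
$$M_e[\alpha_n\,(2n,0)\,(2n+1,b)\,\#^t]\in\{?,h\}\qquad\text{for all }t.$$
But $b$ was chosen so that (1) holds for some $t$. This contradiction proves the claim.

Proposition 7, with $E=\{e:M_e\text{ is total and conservative}\}$, gives the required class. ∎

All five rows of the table are now established, and the proof of Theorem 4 is complete.
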